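# A Universal Learning Rate Schedule for Global Optimization by Gradient Descent and SGD with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit graduated optimization seeks a global minimizer of a nonconvex function by scheduling hyperparameters alone. This paper proves that the goal can be reached with no smoothing and no favorable global landscape. There is one sequence of positive learning rates with which plain gradient descent converges to a global minimizer of every admissible function, in every dimension, from almost every initial point. Admissible functions are real analytic and satisfy growth conditions and an explicit generic nondegeneracy condition. Their local minima may have any number, depths, and positions. For SGD with momentum, we determine exactly which batch-size and momentum sequences admit such a schedule: the normalized variance of the momentum buffer must have infimum zero. The results establish existence and give no convergence rate.

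## Introduction

The losses that arise in machine learning often have many local minimizers. With a small learning rate, gradient descent (GD) avoids strict saddle points from almost every initial point (Lee et al. 2016; Panageas and Piliouras 2017), but it settles in whichever basin it enters. If its learning rates are fixed in advance, GD sees no function values, stores no earlier candidates, and makes no comparisons. It therefore appears unable to tell a global minimizer from a local one.

Graduated optimization (Blake and Zisserman 1987) addresses this difficulty by minimizing smoothed objectives from coarse to fine. Hazan, Levy, and Shalev-Shwartz (2016) proved that it succeeds on $\sigma$-nice functions. Kleinberg, Li, and Yuan (2018) interpreted the noise of stochastic gradient descent (SGD) as a smoothing. Building on this view, Sato and Iiduka (2023, 2025) proposed *implicit* graduated optimization, which lowers the learning rate and momentum factor and raises the batch size. They identify its main advantage as global convergence obtained only by changing hyperparameters. Their theorem, however, assumes a variant of $\sigma$-niceness, and its inner loop receives stochastic gradients of the smoothed function.

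Other guarantees depend on the noise or on the landscape. Annealing converges in probability to global minimizers when isotropic noise is injected (Gelfand and Mitter 1991), and Ozgul et al. (2026) obtain speedups from learning rate decay through a Langevin analysis. With general gradient noise, small-step SGD concentrates on the minimizer of a different energy, which need not minimize the loss (Azizian et al. 2024). Without noise, Mohtashami, Jaggi, and Stich (2023) showed that a large learning rate escapes a sharp local minimum when the rest of the landscape is one-point strongly convex. Josz and Ouyang (2025) studied which minimizers GD can reach from suitably chosen initial points.

This paper asks how much a schedule can do by itself. We study the actual GD and momentum recursions, with a schedule chosen before the function, its dimension, and the initial point are known.

### Contributions

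**1. A universal schedule for GD.** One sequence of positive learning rates makes the whole sequence of GD iterates converge to a global minimizer of every admissible function, from almost every initial point (Theorem 1). Admissibility is generic among analytic functions with suitable growth (Proposition 1).

**2. The reach and limits of scheduling.** Other schedules always select the flattest local minimizer, or the worst one. No universal schedule is monotone, and analyticity cannot be weakened to infinite differentiability (Theorem 2).

**3. An exact criterion for SGD with momentum.** We characterize the batch-size and momentum sequences for which a universal learning rate schedule exists (Theorem 3). Sending the batch size to infinity suffices, as does sending the momentum factor to $1$. Sending the momentum factor to $0$ at a bounded batch size does not.

The proofs use several classical ideas: Chebyshev step sizes (Young 1953), the linearizing coordinate of Koenigs (1884), and gradient accumulation. Driving a family of systems with one input is the viewpoint of ensemble control (Li and Khaneja 2009). Lemma 3 is in the spirit of the uniqueness of minimal realizations (Sussmann 1977).

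## Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $B(z;r)$ for the open ball. "Almost every" refers to Lebesgue measure.

A *word* $w=(\eta_1,\dots,\eta_k)$ is a finite, possibly empty, sequence of positive learning rates. The word $ww'$ is $w$ followed by $w'$, and $w^j$ is $w$ repeated $j$ times. Put
$$T_\eta x:=x-\eta\nabla f(x),\qquad T_w:=T_{\eta_k}\circ\cdots\circ T_{\eta_1},\qquad P_w(\mu):=\prod_{i=1}^k(1-\eta_i\mu).$$
The *orbit* of $x$ under $w$ consists of $x$ and all the iterates that $w$ produces from it.

**Definition 1 (Admissible function).** A smooth function $f\colon\mathbb R^d\to\mathbb R$ is *admissible* if the following hold for some $C\ge1$.

(F1) $\|\nabla^kf(x)\|\le k!\,\{C(1+\|x\|)^C\}^{k+1}$ for all $k\ge0$ and all $x$.

(F2) $f(x)\ge\|x\|/C-C$ for all $x$, and $\|\nabla f(x)\|\ge1/C$ when $\|x\|\ge C$.

(F3) The Hessian is nonsingular at every critical point. At every local minimizer $z$, its eigenvalues are simple and its unit eigenvectors satisfy $\nabla^3f(z)[u_i,u_i,u_j]\ne0$ for all $i,j$.

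Condition (F1) is real analyticity with polynomial control at infinity. Condition (F3) is local and does not distinguish global minimizers from the others.

**Proposition 1.** *If $f$ satisfies (F1) and (F2), then $f(x)+e^{-\|x\|^2}\psi(x)$ is admissible for almost every polynomial $\psi$ of degree at most three. Conditions (F1) and (F2) hold for the empirical squared loss, with positive weight decay on all parameters, of any feedforward tanh network with a linear output layer.*

The proof is in Appendix A.

### Assumptions

The stochastic results use the following oracle.

**Assumption 1.** (A1) The stochastic gradient $\mathsf G_\xi(x)$ is jointly measurable and satisfies $\mathbb E_\xi[\mathsf G_\xi(x)]=\nabla f(x)$. For some $C$, its variance is at most $C(1+\|x\|)^C$.

(A2) The mini-batch gradient is $\nabla f_{\mathcal S_t}(x):=b_t^{-1}\sum_{i=1}^{b_t}\mathsf G_{\xi_{t,i}}(x)$, where the $\xi_{t,i}$ are independent copies of $\xi$, independent of the initial state.

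This includes finite sums sampled with replacement, as well as exact gradients.

## Global Optimization with Gradient Descent

The following is our main result. Its proof is in Appendix B.

**Theorem 1 (Universal schedule).** *There is a sequence $(\eta_t)_{t\ge0}$ of positive numbers with the following property. For every $d$, every admissible $f\colon\mathbb R^d\to\mathbb R$, and almost every $x_0$, the sequence*
$$x_{t+1}:=x_t-\eta_t\nabla f(x_t)$$
*converges to a global minimizer of $f$.*

By analyticity, the Taylor series at a local minimizer determines whether that minimizer is global. The task is to make GD extract this information and act on it.

Near a minimizer, the displacement along one Hessian eigenvector serves as a register holding one real number. If the eigenvalue is $\lambda$, a learning rate close to $1/\lambda$ almost cancels the linear dynamics and exposes the quadratic term. Suitable words therefore apply prescribed quadratic polynomials to the register. Other words make the register depend on higher derivatives of $f$. Together they form a test that leaves the register near $1$ at a chosen nonglobal minimizer and near $0$ at every global minimizer of every function in a compact class.

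Algorithm 1 outlines the construction. It is carried out once, without access to the function being minimized.

> **Algorithm 1: Construction of the schedule**
>
> **for** $n=1,2,\dots$ **do**
> - Cover the compact class $\mathcal F_n$ of Appendix B by neighborhoods of finitely many model functions.
> - **for** each nonglobal local minimizer $p$ of each model, append:
>   1. small steps that bring the iterate near some local minimizer;
>   2. repetitions of a word that raises the register to a known small size if that minimizer resembles $p$;
>   3. the test for $p$;
>   4. a jump that reaches a global basin if the test is passed.
> - Append further small steps.

**Remark 1 (Rastrigin's function).** GD acts independently on the summands of an orthogonal direct sum, so Theorem 1 also covers such sums of admissible functions. An example is any rotation of
$$\sum_{i=1}^D\{x_i^2-10\cos(2\pi x_i)+a_ix_i\}.$$
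A summand can violate (F3) only at a critical point with $\sin 2\pi x=0$ or $\cos2\pi x=-1/(20\pi^2)$. This excludes a discrete set of values of $a_i$. The symmetric case $a_i=0$ is excluded, but every sufficiently small nonzero tilt is allowed.

The next theorem describes what else schedules can and cannot do (see Appendix C).

**Theorem 2.**

*(i) Theorem 1 holds, with a different schedule, if "global minimizer" is replaced by "local minimizer with the smallest value of $\operatorname{tr}\nabla^2f$". The same is true for "local minimizer with the largest value of $f$".*

*(ii) Every schedule with the property in Theorem 1 has $\sup_t\eta_t=\infty$ and $\inf_t\eta_t=0$.*

*(iii) No schedule has this property for all $C^\infty$ functions satisfying (F2) and (F3).*

## Global Optimization with SGD with Momentum

We consider the stochastic heavy ball (SHB) method with prescribed batch sizes $b_t\ge1$ and momentum factors $\beta_t\in(0,1)$.

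> **Algorithm 2: SHB**
>
> **Require:** $x_0,m_{-1}\in\mathbb R^d$
>
> **for** $t=0,1,\dots$ **do**
> - $m_t:=\nabla f_{\mathcal S_t}(x_t)+\beta_tm_{t-1}$
> - $x_{t+1}:=x_t-\eta_tm_t$

Set $M_{-1}=v_{-1}=1$ and define
$$M_t:=1+\beta_tM_{t-1},\qquad\alpha_t:=\frac1{M_t},\qquad v_t:=(1-\alpha_t)^2v_{t-1}+\frac{\alpha_t^2}{b_t}.$$
The normalized buffer $\bar m_t:=m_t/M_t$ is a running average:
$$\bar m_t=(1-\alpha_t)\bar m_{t-1}+\alpha_t\nabla f_{\mathcal S_t}(x_t).\tag{1}$$
Thus $v_t$ is the variance of this average when $m_{-1}$ and each sample carry independent noise of unit variance. The largest weight in the average is $\alpha_t$, so $v_t\le\alpha_t$.

We call positive learning rates $(\eta_t)$ *universal for* $(b_t,\beta_t)$ if Algorithm 2 converges almost surely to a global minimizer for every admissible $f$, every oracle satisfying Assumption 1, and almost every $(x_0,m_{-1})$.

**Theorem 3 (Exact criterion for SHB).**

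*(i) Universal learning rates for $(b_t,\beta_t)$ exist if and only if $\inf_tv_t=0$.*

*(ii) If $\sup_t\beta_t<1$, then no bounded sequence of learning rates is universal, whatever the batch sizes.*

The proof is in Appendix D. The criterion gives the following cases.

| Batch size | Momentum factor | Universal learning rates |
|---|---|---|
| $b_t\to\infty$ | arbitrary | exist |
| arbitrary, even $b_t=1$ | $\beta_t\to1$ | exist |
| bounded | constant, or $\beta_t\to0$ | do not exist |

**Remark 2.** Theorem 3 confirms one principle of implicit graduated optimization: the noise must become arbitrarily small. For a guarantee on all admissible functions, this reduction has to come from averaging, through batches or momentum. Decaying the learning rate cannot replace it.

## Conclusion

We proved that a predetermined positive learning rate schedule turns GD into a global optimizer for generic analytic functions. We also found the exact condition on batch sizes and momentum factors under which the same is true of SHB. The schedule is obtained by compactness, uses very large and finely tuned steps, and assumes exact arithmetic, so it is not a training recipe. Quantitative versions, and versions without (F3), remain open.

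## A. Proof of Proposition 1

The perturbation preserves (F1) by Cauchy's estimates. It preserves (F2) because it and its gradient vanish at infinity.

At each $x$, the linear map from $\psi$ to the third-order Taylor polynomial of $e^{-\|\cdot\|^2}\psi$ at $x$ is bijective. Prescribe a point $x$, a value, a Hessian, and a third derivative. Then exactly one $\psi$ gives the perturbed function these data and a zero gradient at $x$. This defines a smooth map between Euclidean spaces of equal dimension, and such a map sends null sets to null sets. The data violating (F3) form a null set by Fubini's theorem, which proves the first claim.

The network loss is holomorphic and polynomially bounded on a complex ball of inverse-polynomial radius about each real point. Indeed, on such a ball all pre-activations have imaginary part at most $1$. Cauchy's estimates give (F1).

Weight decay gives the first part of (F2). For the second, suppose that $\|\nabla f\|\le1$. The loss is strongly convex in the output layer and the features are bounded, so the output parameters are bounded. The gradient of the data term in the preceding layer is then bounded, so weight decay bounds that layer too. Continuing backward bounds all parameters. ∎

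## B. Proof of Theorem 1

### Compact classes and wells

Fix an integer $C\ge1$. Let $\mathcal F_C$ consist of the admissible functions in dimensions $d\le C$ that satisfy (F1) and (F2) with this constant, together with the following conditions.

- $\|\nabla f\|+|\det\nabla^2f|\ge1/C$ everywhere.
- At local minimizers, all eigenvalue gaps and all $|\nabla^3f[u_i,u_i,u_j]|$ are at least $1/C$.
- Any two local minimum values are equal or differ by at least $1/C$.

These classes increase with $C$ and exhaust the admissible functions. We use the topology of locally uniform convergence of all derivatives, keeping different dimensions separate.

The class $\mathcal F_C$ is compact. It is precompact by (F1). A limit has nondegenerate critical points by the first condition. By (F2) and the implicit function theorem, these correspond bijectively and continuously to the critical points of nearby functions. The remaining conditions therefore pass to the limit.

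A *well* is a pair $p=(f,z)$, where $f\in\mathcal F_C$ and $z$ is a local minimizer. Wells form a compact metrizable space $\mathcal X$. The set $\mathcal G$ of wells with $z$ global is open and closed, by the third condition.

When working at a well, we place the origin at $z$ and write
$$g_p(x):=\nabla f(z+x)=H_px+q_p(x)+O(\|x\|^3),$$
where $q_p$ is quadratic. The maps $g_p$ are holomorphic and uniformly bounded on a common complex ball. The spectra of the $H_p$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Choose $r_0=r_0(C)>0$ such that $\nabla^2f\succeq(\lambda_-/2)I$ on $B(z;3r_0)$ for every well. Distinct local minimizers are then at least $3r_0$ apart. Fix $\delta\in(0,r_0]$.

Wells $p,p'$ are *similar* if $g_p\circ U=U\circ g_{p'}$, where $U$ is a positive multiple of an orthogonal matrix. In that case $U$ conjugates all the maps $T_w$, and
$$f(z+Ux)-f(z)=\|U\|^2\{f'(z'+x)-f'(z')\}\quad\text{for all }x,$$
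where $p'=(f',z')$. Hence a global well is never similar to a nonglobal one. The two-sided bounds on third derivatives bound $\|U\|$ above and below, so similarity classes are closed.

### Lemmas for reading one coordinate

**Lemma 1.** *(i) For every real function $\chi$ on a finite set $\Lambda\subset(0,\infty)$, there are a word $w$ and $c>0$ with $cP_w=\chi$ on $\Lambda$.*

*(ii) For each $\lambda\in[\lambda_-,\lambda_+]$, there is a word $\mathsf S$ such that $0\le P_{\mathsf S}(\mu)<P_{\mathsf S}(\lambda)<1$ for all $\mu\in[\lambda_-,\lambda_+]\setminus\{\lambda\}$.*

*Proof.* (i) Add $N\prod_{\nu\in\Lambda}(\nu-\mu)$ to the Lagrange interpolant of $\chi$. For large $N$, the result is positive at $0$ and has a simple real root near each point of $\Lambda$. It therefore has the form $cP_w$.

(ii) Put $\mu_0=\lambda_-/2$. Take a Chebyshev polynomial on $[\mu_0,\mu_1]$, with $\mu_1$ chosen so that $\lambda$ is its first interior extremum. If the degree is large, then $\mu_1\ge\lambda_+$. Normalizing at $0$ gives a word polynomial $P_1$ with $0<|P_1(\lambda)|<1$ and $|P_1|\le|P_1(\lambda)|$ on $[\lambda_-,\lambda_+]$.

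Next choose $k$ so that $\mu_2:=\lambda+k(\lambda-\mu_0)/2>\lambda_+$. The polynomial $P_2=(1-\mu/\mu_0)^2(1-\mu/\mu_2)^k$ is positive and strictly log-concave on $(\mu_0,\mu_2)$, with its maximum there at $\lambda$. Take $P_{\mathsf S}=P_1^{2j}P_2$ with $j$ large. ∎

**Lemma 2.** *Let $\mathsf S$ be a word and $s\in(0,1)$. Suppose that $Q_p:=P_{\mathsf S}(H_p)/s$ has spectrum in $[0,1]$ for all $p$ in a compact set of wells. Then, on a common complex ball, there are holomorphic maps $\Phi_p(x)=x+O(\|x\|^2)$, continuous in $p$, such that*
$$\|T_{\mathsf S}^kx\|\le Ks^k\|x\|,\qquad s^{-k}T_{\mathsf S}^kx=Q_p^k\Phi_p(x)+o(1)\|x\|\quad(k\to\infty),$$
*uniformly in $p$ and $x$.*

*Proof.* Write $T_{\mathsf S}x=sQ_px+n(x)$, with $\|n(x)\|\le K'\|x\|^2$, and let $x_j=T_{\mathsf S}^jx$. On a small ball, $\|x_j\|$ decays geometrically. Hence $\prod_j(1+K'\|x_j\|/s)$ is bounded, which gives the first estimate.

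Define $\Phi_p(x):=x+\sum_{j\ge0}s^{-j-1}n(x_j)$. The $j$-th term is $O(s^j\|x\|^2)$, and
$$s^{-k}x_k=Q_p^kx+\sum_{j<k}Q_p^{k-1-j}s^{-j-1}n(x_j).$$
For fixed $j$, we have $\sup_{y\in[0,1]}|y^{k-1-j}-y^k|\to0$. Dominated convergence gives the second estimate. ∎

Fix $\lambda$, take $\mathsf S$ from Lemma 1(ii), and put $s=P_{\mathsf S}(\lambda)$. Lemma 2 then applies on all of $\mathcal X$.

For $c\ne0$, define the *reading word* $\mathsf R_{k,c}$ as follows: apply $\mathsf S^k$, then the step $2/\lambda$ if $c>0$, and finally the step $|c|/(\lambda s^k)$. Since $(H_p-\lambda I)Q_p^k\to0$ uniformly, the optional step asymptotically reverses the sign. The last step maps $y=O(s^k\|x\|)$ to $-|c|s^{-k}H_py/\lambda+o(1)\|x\|$. Therefore, for fixed $c$,
$$T_{\mathsf R_{k,c}}x=cQ_p^k\Phi_p(x)+o(1)\|x\|\tag{2}$$
uniformly on $\mathcal X$. All iterates before the last are $O(\|x\|)$, with a constant independent of $k$ and $c$.

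Let $\Pi_p$ be the orthogonal projection onto $\ker(H_p-\lambda I)$, which has rank at most one. Call $p$ *tuned* if $\Pi_p\ne0$. Tuned wells form a compact set, on which $Q_p^k\to\Pi_p$ uniformly. For arbitrary wells, simplicity of the eigenvalues gives the following:
$$\text{if }p_k\to p,\text{ then every limit point of }Q_{p_k}^k\text{ is }\theta\Pi_p\text{ for some }\theta\in[0,1].\tag{3}$$

For tuned $p$, condition (F3) gives a unique nonzero $\lambda$-eigenvector $e_p$ with $\Pi_pq_p(e_p)=e_p$. It depends continuously on $p$. Define $\ell_p$ and $\varphi_p$ by
$$\Pi_px=\ell_p(x)e_p,\qquad\varphi_p:=\ell_p\circ\Phi_p=\lim_{k\to\infty}s^{-k}\ell_p\circ T_{\mathsf S}^k.$$
On tuned wells, the limit in (2) is $c\varphi_p(x)e_p$. Similarities preserve $e_p$, $\ell_p$, and $\varphi_p$.

We also need long jumps. Given $\chi$ on a finite set $\Lambda$, choose $w$ and $c>0$ with $cP_w(\mu)=\lambda\chi(\mu)/\mu$ on $\Lambda$, and put $\mathsf J_a:=(1/\lambda)\,w\,(c/a^2)$. The first step sends $ae_p$ to $-a^2q_p(e_p)/\lambda+O(a^3)$. Hence, for every tuned well with spectrum in $\Lambda$,
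$$\lim_{a\downarrow0}T_{\mathsf J_a}(ae_p)=\chi(H_p)q_p(e_p).\tag{4}$$

### Lemmas for distinguishing wells

The next lemma is the central step. It separates two wells by an inequality in a prescribed direction.

**Lemma 3.** *If tuned wells $p,p'$ are not similar, then there is a word $w$ such that, for all small $a>0$,*
$$P_w(\lambda)\big\{\varphi_p(T_w(ae_p))-\varphi_{p'}(T_w(ae_{p'}))\big\}<0.$$

*Proof.* Suppose that no such word exists. Run both recursions together on the product space, with $g=(g_p,g_{p'})$ and $H=H_p\oplus H_{p'}$. Put
$$e=(e_p,e_{p'}),\qquad\ell(x,x')=\ell_p(x)-\ell_{p'}(x'),\qquad\varphi(x,x')=\varphi_p(x)-\varphi_{p'}(x').$$

*Step 1: for each $k\ge1$, the function $\ell$ agrees through order $k$ at $0$ with a linear combination of functions $\varphi\circ T_w$.*

Let $\mathcal V$ be the span of the order-$k$ Taylor polynomials of these functions. It is finite-dimensional and invariant under composition with each $T_\eta$, followed by truncation. For large $\eta$, the map $T_\eta$ is locally invertible. Composition with it is then injective, hence bijective, on $\mathcal V$. So $\mathcal V$ is also invariant under composition with $T_\eta^{-1}$.

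For $c>0$, we have $T_{c\eta}(y/\eta)\to-cHy$ as $\eta\to\infty$, together with all derivatives. Consequently, the Taylor polynomial of $T_{c\eta}\circ T_\eta^{-1}$ converges to $y\mapsto cy$. Since $\mathcal V$ is closed, it contains the Taylor polynomial of $c^{-1}\varphi(c\,\cdot)$. Letting $c\downarrow0$ gives $\ell\in\mathcal V$.

*Step 2: $\ell(T_w(ae))=0$ for all $w$ and $a$.*

Assume inductively that $\varphi(T_w(ae))=O(a^k)$ for every $w$. This holds for $k=1$. Let $N(w)$ be the coefficient of $a^k$. It is a polynomial in the learning rates, and our supposition gives $P_w(\lambda)N(w)\ge0$.

For $w=w'(\eta)w''$, we have $P_w(\lambda)=P_{w'}(\lambda)(1-\eta\lambda)P_{w''}(\lambda)$. When the outer factors are nonzero, this changes sign at $\eta=1/\lambda$. Therefore
$$N\big(w'(1/\lambda)w''\big)=0,$$
and by continuity this holds for all $w',w''$. Taking linear combinations over $w''$ and using Step 1, we obtain
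$$\ell\big(T_{1/\lambda}T_{w'}(ae)\big)=O(a^{k+1})\quad\text{for every }w'.$$

Now $\ell(ae)=0$, and
$$\ell\circ T_\eta=(1-\eta\lambda)\,\ell+\eta\lambda\,\ell\circ T_{1/\lambda}.$$
Induction on the length of $w$ gives $\ell(T_w(ae))=O(a^{k+1})$ for every $w$. The limit $\varphi=\lim_js^{-j}\ell\circ T_{\mathsf S}^j$ is uniform on a complex ball, so Taylor coefficients converge. Thus $\varphi(T_w(ae))=O(a^{k+1})$ as well, which closes the induction on $k$. Analyticity in $a$ proves the claim.

*Step 3: the two Hessians have the same spectrum.*

Rescale each space so that $\|e_p\|=\|e_{p'}\|=1$. Write $q_p(e_p)=\sum_\mu c_\mu u_\mu$ in unit eigenvectors indexed by their eigenvalues, with $u_\lambda=e_p$. Then $c_\mu=\frac12\nabla^3f(z)[u_\lambda,u_\lambda,u_\mu]\ne0$ and $c_\lambda=1$. Set $c_\mu=0$ off the spectrum. Define $c'_\mu$ and $u'_\mu$ in the same way for $p'$.

The set $Z:=\{y:\ell(T_wy)=0\text{ for all }w\}$ is closed, invariant under every $T_w$, and contains $\mathbb Re$. By (4), it contains
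$$\Big(\sum_\mu\chi_\mu c_\mu u_\mu,\ \sum_\mu\chi_\mu c'_\mu u'_\mu\Big)\quad\text{for all real }(\chi_\mu).$$
On $Z$ we have $\ell\circ g=0$. For $\mu\ne\lambda$, the Taylor coefficient of $\chi_\lambda\chi_\mu$ in this identity is $2(c_\mu^2-c_\mu'^2)$. Hence the spectra, and so the dimensions, coincide. Choose signs so that $c_\mu=c'_\mu$, and identify $u_\mu$ with $u'_\mu$. Then $Z$ contains every pair $(x,x)$.

*Step 4: the two gradients coincide.*

The functions $\psi_w:=\ell_p\circ T_w$ are now the same for both wells. Applying this to the word $(\eta)w$ gives $\psi_w(x-\eta g_p(x))=\psi_w(x-\eta g_{p'}(x))$. Differentiating at $\eta=0$ yields
$$\langle\nabla\psi_w(x),\,g_p(x)-g_{p'}(x)\rangle=0.$$

Suppose that $g_p\ne g_{p'}$, and let $\Delta$ be the lowest nonzero homogeneous term of the difference. The empty word gives $\Delta_\lambda=0$. For the word $w(1/\lambda)$, we have
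$$\psi_{w(1/\lambda)}(x)=-\lambda^{-1}\ell_p\big(q_p(P_w(H_p)x)\big)+O(\|x\|^3).$$
Taking lowest-order terms and using Lemma 1(i), we find that, for every $\chi$,
$$\nabla^3f(z)[\chi(H_p)x,\ \chi(H_p)\Delta(x),\ u_\lambda]=0.$$
The coefficient of $\chi_\lambda\chi_\mu$ is $2c_\mu x_\lambda\Delta_\mu(x)$. Thus $\Delta=0$, which is impossible. So $g_p=g_{p'}$ after our rescaling and identification, and the wells are similar, a contradiction. ∎

### Lemmas for computing with the register

A *gate* is a family of $C^1$ functions $h_p$, indexed by the tuned wells, such that $h_p(0)=0$ and $h_p'(\zeta)$ is jointly continuous.

Let $I$ be a compact interval containing $0$. We call the gate *realizable on $I$* if there is a neighborhood $I'$ of $I$ with the following property. For all $K,\varepsilon>0$ and all sufficiently small $\rho>0$, some word $W$ satisfies
$$\big\|\rho^{-1}T_W(\rho x)-h_p(\ell_p(x))e_p\big\|\le\varepsilon\|x\|\tag{5}$$
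and keeps the orbit of $\rho x$ in $B(0;\delta)$, whenever $p$ is tuned, $\|x\|\le K$, and $\ell_p(x)\in I'$.

If $h$ is realizable on $I$, $\tilde h$ is realizable on $\tilde I$, and $h_p(I)\subset\tilde I$ for all $p$, then $\tilde h\circ h$ is realizable on $I$. To see this, concatenate the two words at the same $\rho$ and use the uniform Lipschitz bounds on the gates.

**Lemma 4.** *(i) For $c_2\ne0$, the gate $c_1\zeta+c_2\zeta^2$ is realizable on every $I$.*

*(ii) For every word $w$, all small $a>0$, and every $c\ne0$, the gate $c\,\varphi_p(T_w(a\zeta e_p))$ is realizable on $[0,1]$.*

*Proof.* In both parts we fix $\rho$ first and then take $k$ large. By (2), it suffices to compute with the limits of the reading words. Put $\zeta=\ell_p(x)$.

(i) Let $c_0=-c_1/(\lambda c_2)$. Use $\mathsf R_{k,1}$, then the step $(1-\rho c_0)/\lambda$, then $\mathsf R_{k,-\lambda c_2/\rho}$. The successive images of $\rho x$ are
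$$\rho\zeta e_p+O(\rho^2\|x\|),\qquad\rho^2\{c_0\zeta e_p-\zeta^2q_p(e_p)/\lambda\}+O(\rho^3\|x\|),\qquad\rho(c_1\zeta+c_2\zeta^2)e_p+O(\rho^2\|x\|).$$
For the second image, we used that the first lies exactly on $\mathbb Re_p$ in the limit. The orbit has size $O(\rho)$.

(ii) Use $\mathsf R_{k,a/\rho}\,w\,\mathsf R_{k,c\rho}$. The first word sends $\rho x$ to $a\zeta e_p+O(\rho\|x\|)$, and (5) follows. The orbit has size $O(a)+O(\rho)$. ∎

**Lemma 5.** *Let $p_0$ be tuned, and let $\mathcal K$ be a compact set of tuned wells, none similar to $p_0$. For each $\tau>0$, there is a gate $\Gamma$, realizable on $[0,1]$, such that $\Gamma_p(1)=1$ for all $p$ similar to $p_0$, and $\Gamma_p([0,1])\subset[0,\tau]$ for all $p\in\mathcal K$.*

*Proof.* We may assume that $\tau\le1/16$. If $\mathcal K$ is empty, take $\Gamma=\zeta^2$. Otherwise, for $p_1\in\mathcal K$, apply Lemma 3 to $(p_1,p_0)$ and set
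$$Y_p(\zeta):=\frac{\varphi_p(T_w(a\zeta e_p))}{\varphi_{p_0}(T_w(ae_{p_0}))}.$$
As $a\downarrow0$, $Y_p$ tends to the identity in $C^1$, uniformly in $p$. Fix a small $a$. Then every $Y_p$ is increasing on $[0,1]$, with $0\le Y_p(\zeta)\le2\zeta$, and $Y_{p_1}(1)<1=Y_{p_0}(1)$.

The gate $F:=2Y-Y^2$ maps $[0,1]$ into itself. It satisfies $F_p(\zeta)\le4\zeta$ and $F_{p_0}(1)=1$. For $p$ in a neighborhood of $p_1$, it is bounded by a constant less than $1$. Squaring its output one or more times gives a realizable gate that is at most $\tau$ on this neighborhood. For every $p$, the new gate preserves both $[0,1]$ and $[0,\tau]$, since $(4\zeta)^2\le\zeta$ on $[0,1/16]$.

Cover $\mathcal K$ by finitely many such neighborhoods and compose the corresponding gates. Each of them is unchanged by similarity. ∎

### Lemmas for leaving a nonglobal well

Let $\mathcal C_p$ be the open cone of nonzero vectors that make an angle less than $\pi/8$ with the eigenline of the smallest eigenvalue of $H_p$.

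**Lemma 6.** *Let $p_0\in\mathcal X$, and let $\mathcal K\subset\mathcal X$ be compact and contain no well similar to $p_0$. There are words $\mathsf A,\mathsf E$ and a number $r>0$ with the following properties.*

*(a) If $p\in\mathcal K$, $\|x\|\le r$, and $j\ge0$, then the orbit of $x$ under $\mathsf A^j\mathsf E$ lies in $B(0;\delta)$.*

*(b) Every well similar to $p_0$ has a neighborhood $\mathcal O$ with this property: for each $r'>0$ and all sufficiently large $j$, the point $T_{\mathsf A^j\mathsf E}x$ is within $r_0$ of a global minimizer whenever $p\in\mathcal O$, $x\in\mathcal C_p$, and $r'\le\|x\|\le r$.*

*Proof.* Let $\lambda$ be the smallest eigenvalue of $H_{p_0}$. Parameters are chosen in the order in which they appear.

*Step 1: the jump.* All eigencoordinates of $q_{p_0}(e_{p_0})$ are nonzero. By (4), some word $\mathsf J_a$ sends $ae_{p_0}$ as close as we wish to a global minimizer. Similarity ratios are bounded. We may therefore fix $a$ so that $T_{\mathsf J_a}(ae_p)$ is within $r_0/2$ of a global minimizer for every $p$ similar to $p_0$.

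By (2) and continuity, there is $\tau>0$ with the following property. For every small $\rho$, the word $\mathsf J:=\mathsf R_{k',a/\rho}\mathsf J_a$, with $k'$ large, satisfies:

- If $p$ is similar to $p_0$ and $\|x-e_p\|\le\tau$, then $T_{\mathsf J}(\rho x)$ is at distance less than $r_0$ from a global minimizer.
- If $p$ is tuned and $\|x\|\le\tau$, then the orbit of $\rho x$ under $\mathsf J$ lies in $B(0;\delta)$.

*Step 2: two gates.* Write $I_\kappa:=[-2-\kappa,3+\kappa]$. Let $h$ be the second iterate of $\zeta\mapsto\zeta(\zeta-7)/6$. It is realizable, and
$$h(\zeta)=\zeta\Big\{1+\frac{(13-\zeta)(3-\zeta)(\zeta+2)}{216}\Big\}.\tag{6}$$
It is increasing on $[-2,3]$ and fixes both endpoints, where its derivative is $11/36$.

Take $\Gamma$ from Lemma 5 for the tuned part of $\mathcal K$, with tolerance $\tau/(2\max_p\|e_p\|)$. Define
$$\Theta_p(\zeta):=\Gamma_p(2y-y^2),\qquad y:=\{\zeta(\zeta-1)/6\}^2.$$
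Since $0\le y\le2$ on $I_{0.3}$, this gate is realizable there. It satisfies $\|\Theta_p(\zeta)e_p\|\le\tau/2$ for tuned $p\in\mathcal K$. For $p$ similar to $p_0$, it satisfies $\Theta_p(-2)=\Theta_p(3)=1$.

Choose $\kappa\in(0,0.1)$ so small that two conditions hold. First, $0<h'<1/3$ within $3\kappa$ of $\{-2,3\}$, so that $h(I_{3\kappa})\subset I_\kappa$. Second, $\|\Theta_p(\zeta)e_p-e_p\|\le\tau/2$ when $p$ is similar to $p_0$ and $\zeta$ is within $\kappa$ of $\{-2,3\}$.

*Step 3: the words.* Consider the compact set
$$\Sigma:=\{(p,\zeta e_p):p\text{ tuned},\ \zeta\in I_\kappa\}\cup\{(p,0):p\in\mathcal X\}.$$
Let $\Omega$ be its closed $\sigma$-neighborhood in a product metric. By compactness, we can choose $\sigma>0$ so that $\ell_p(x)\in I_{2\kappa}$ whenever $(p,x)\in\Omega$ and $p$ is tuned. We also require $\sigma\le\min_p\|e_p\|$. Let $K$ exceed $10\max_p\|e_p\|$ and all norms $\|x\|$ occurring in $\Omega$.

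Take $\varepsilon$ small relative to all previous choices. Then take $\rho$ so small that $\|\rho^{-1}\Phi_p(\rho x)-x\|\le\varepsilon\|x\|$ for $\|x\|\le K$, and that there are words $W_h,W_\Theta$ satisfying (5) for $h,\Theta$ on $I_{3\kappa}$. Fix these words and $\mathsf J$. For a large $k$, chosen last, put
$$\mathsf A:=\mathsf R_{k,1}W_h,\qquad\mathsf E:=\mathsf R_{k,1}W_\Theta\mathsf J,\qquad r:=\rho\sigma.$$

*Step 4: proof of (a).* We claim that the following hold for large $k$ and all $(p,x)\in\Omega$:

- $(p,\rho^{-1}T_{\mathsf A}(\rho x))\in\Omega$.
- The orbit of $\rho x$ under $\mathsf A$ lies in $B(0;\delta)$.
- If $p\in\mathcal K$, so does its orbit under $\mathsf E$.

These statements imply (a). Orbits under $\mathsf R_{k,1}$ have size $O(\rho)$, so only the words that follow it need attention.

Suppose that there are counterexamples $(p_k,x_k)$ with $k\to\infty$, and pass to a limit $(p,x)\in\Omega$. By (2) and (3), a subsequence of $\rho^{-1}T_{\mathsf R_{k,1}}(\rho x_k)$ converges. The limit is $0$ if $p$ is not tuned. Otherwise it is $\zeta e_p$, where $\zeta=\theta\{\ell_p(x)+O(\varepsilon)\}\in I_{3\kappa}$.

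The remaining words are fixed, so their orbits converge too. In the first case, the limiting orbits stay at $0$. In the second case, the rescaled output of $W_h$ is within $\varepsilon K$ of $h(\zeta)e_p$, and so gives an interior point of $\Omega$. If $p\in\mathcal K$, the rescaled output of $W_\Theta$ has norm at most $\tau$, and Step 1 applies. In both cases, the relevant limiting orbits lie in the open ball $B(0;\delta)$. This contradicts the choice of $(p_k,x_k)$.

*Step 5: proof of (b).* Fix $p_1$ similar to $p_0$, and write $e=e_{p_1}$ and $\ell=\ell_{p_1}$. Let
$$\mathcal D:=\{x:\ \ell(x)\in I_\kappa,\ \|x-\ell(x)e\|\le\|\ell(x)e\|\}.$$
For large $k$, uniformly in $p_1$, (2) and (5) give
$$\rho^{-1}T_{\mathsf A}(\rho x)=h(\zeta)e+O(\varepsilon|\zeta|),\qquad\zeta=\ell(x),\quad x\in\mathcal D.$$
The map $T_{\mathsf A}$ fixes $0$ and depends continuously on the well in $C^1$. Hence this estimate, with the same $e$ and $\ell$, holds on a neighborhood $\mathcal O$ of $p_1$.

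Because $\varepsilon$ is small, the rescaled map preserves $\mathcal D$. It also preserves the compact subset $\mathcal D^*$ on which $\zeta$ is within $\kappa$ of $\{-2,3\}$. On $\mathcal D\setminus\mathcal D^*$, formula (6) shows that $|\zeta|$ grows by a fixed factor greater than $1$. So every point of $\mathcal D$ with norm at least $r'/\rho$ enters $\mathcal D^*$ within a number of repetitions bounded in terms of $r'$.

At $p_1$, Steps 1 and 2 show that $\mathsf E$ maps $\rho\mathcal D^*$ to distance less than $r_0$ from a global minimizer. Since $\mathcal D^*$ is compact and $\mathcal G$ is open, this remains true on $\mathcal O$ after we shrink it. Shrinking once more ensures that $\{x\in\mathcal C_p:\|x\|\le r\}\subset\rho\mathcal D$ for all $p\in\mathcal O$. ∎

We now return to the original coordinates.

**Lemma 7.** *Given a word $W$, numbers $R,\varepsilon>0$, and a sufficiently small $r>0$, there are a word $\mathsf D$ and $r'>0$ such that the following hold for every $f\in\mathcal F_C$.*

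*(a) If $x$ is within $r_0$ of a local minimizer $z$, then its distance to $z$ does not increase along $\mathsf D$ and ends below $r$.*

*(b) For all $x\in B(0;R)$ outside a set of measure at most $\varepsilon$, there is a well $p=(f,z)$ such that $y:=T_{W\mathsf D}x-z$ lies in $\mathcal C_p$ and satisfies $r'<\|y\|<r$.*

*Proof.* First, $\det(I-\eta\nabla^2f)$ is never identically zero. If it vanishes at a local minimizer, then exactly one eigenvalue equals $1/\eta$ there. That eigenvalue has derivative $\nabla^3f[u_i,u_i,u_i]\ne0$ along its eigenvector. By analyticity, $T_\eta$ is a local diffeomorphism off a null set, so preimages of null sets under any word are null.

Take $\mathsf D=(\eta)^k$. By (F1) and (F2), the sets $T_W(B(0;R))$ lie in uniformly bounded sublevel sets. For a small $\eta$ independent of $f$, the descent inequality keeps the iterates in these sets and makes them converge to one of the finitely many critical points. Strong convexity gives (a) for large $k$.

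By the stable manifold theorem and the preceding paragraph, almost every trajectory converges to a local minimizer, as in Lee et al. (2016). Let $\lambda_1$ be the smallest Hessian eigenvalue there. Apply Lemma 2 to this single well, with $\mathsf S=(\eta)$ and $s=1-\eta\lambda_1$. The corresponding eigencoordinate of $\Phi_p$ vanishes only on a null set. Hence almost every trajectory eventually enters
$$Z_f:=\bigcup_{p=(f,z)}\big(z+(\mathcal C_p\cap B(0;r))\big).$$

For small $r$, this set is invariant. Indeed, split $y=y_1+y_\perp$ along the lowest eigenline. One step gives
$$\|y_1'\|\ge(1-\eta\lambda_1)\|y_1\|-K\eta\|y\|^2,\qquad\|y_\perp'\|\le(1-\eta\lambda_1-\eta/C)\|y_\perp\|+K\eta\|y\|^2,$$
and the eigenvalue gap dominates the quadratic errors.

The measure of $\{x\in B(0;R):T_\eta^kT_Wx\notin Z_f\}$ therefore decreases to $0$ as $k\to\infty$. It is upper semicontinuous in $f$, since the condition is closed in $(f,x)$. By Dini's theorem, the convergence is uniform on $\mathcal F_C$. Fix $k$ so that this measure is at most $\varepsilon/2$.

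The same argument applies, as $r'\downarrow0$, to the set of points whose image is at distance at most $r'$ from a local minimizer. This gives $r'$. ∎

**Lemma 8.** *Given a word $W$ and $R,\varepsilon>0$, there is a nonempty word $V$ such that the following hold for every $f\in\mathcal F_C$.*

*(a) If $z$ is a global minimizer and $\|x-z\|\le r_0$, then the orbit of $x$ under $V$ stays within $\max\{\delta,\|x-z\|\}$ of $z$ and ends within $\delta$ of $z$.*

*(b) For all $x\in B(0;R)$ outside a set of measure at most $\varepsilon$, the point $T_{WV}x$ is within $\delta$ of a global minimizer.*

*Proof.* Fix $f_0\in\mathcal F_C$, with nonglobal wells $p_1,\dots,p_N$. Let $\mathcal K_i$ be the union of $\mathcal G$ and small compact neighborhoods of those $p_l$ that are not similar to $p_i$. Similarity classes are closed, so Lemma 6 applies to $(p_i,\mathcal K_i)$. We call its output *trial $i$*.

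There is a neighborhood $\mathcal U$ of $f_0$ with the following property. Every nonglobal well $p$ of a function in $\mathcal U$ is so close to some $p_l$ that, for each $i$:

- if $p_i$ is not similar to $p_l$, then $p\in\mathcal K_i$;
- if $p_i$ is similar to $p_l$, then $p$ lies in the neighborhood of $p_l$ given by Lemma 6(b) for trial $i$.

Cover $\mathcal F_C$ by finitely many such neighborhoods. List all their trials, keeping those of each neighborhood together, and let $L$ be the total number. Put
$$V:=\mathsf D_1\mathsf A_1^{j_1}\mathsf E_1\cdots\mathsf D_L\mathsf A_L^{j_L}\mathsf E_L\mathsf D_{L+1}.$$

We choose the pieces from left to right. The word $\mathsf D_i$ comes from Lemma 7, applied to the entire preceding word, including $W$. We use error $\varepsilon/(L+1)$ and a radius smaller than both $\delta$ and the radius of the next trial, if there is one. Then we take $j_i$ large enough for the resulting $r'$ in Lemma 6(b). The covering neighborhoods do not depend on these choices.

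Part (a) follows from Lemmas 6(a) and 7(a), because every $\mathcal K_i$ contains $\mathcal G$.

For (b), let $f\in\mathcal U$, and let $x$ avoid the $L+1$ exceptional sets. If $\mathcal U$ has no trials, then all wells of $f$ are global and the last descent suffices. Otherwise, the first descent in the group of $\mathcal U$ leaves the iterate near some well $p$.

Suppose that $p$ is nonglobal and close to $p_l$. Trials whose wells are not similar to $p_l$ keep the iterate at the well $p$. The first trial whose well is similar to $p_l$ sends it within $r_0$ of a global minimizer. From then on, or from the start if $p$ is global, the argument for (a) applies. ∎

### Proof of Theorem 1

Let $\delta_n:=\min\{1/n,r_0(n),r_0(n+1)\}$. Define $V_n$ recursively by Lemma 8, with
$$C=R=n,\qquad\varepsilon=2^{-n},\qquad\delta=\delta_n,\qquad W=V_1\cdots V_{n-1}.$$
The schedule is $V_1V_2V_3\cdots$.

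An admissible $f$ belongs to $\mathcal F_n$ for all large $n$. By Lemma 8(b), for almost every $x_0$ there is such an $n$ for which the iterate at the end of $V_n$ is within $\delta_n$ of a global minimizer $z$. By Lemma 8(a) and induction, for every $n'\ge n$, all iterates during $V_{n'+1}$ stay within $1/n'$ of this same $z$. Hence $x_t\to z$. ∎

## C. Proof of Theorem 2

(i) Appendix B uses only three properties of $\mathcal G$: it is open and closed, it is invariant under similarity, and it contains a well of every function. Impose the third condition in the definition of $\mathcal F_C$ on the new criterion. The selected wells then have all three properties, because similarities preserve Hessian spectra and the ordering of function values.

(ii) Suppose that $\sup_t\eta_t<\infty$. Take a small positive multiple of an admissible one-dimensional Rastrigin function with a small tilt. Every step preserves a fixed neighborhood of a nonglobal minimizer, so the schedule fails.

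Suppose instead that $\inf_t\eta_t>0$. The function $f_1(x)=x^2+\sin x$ is admissible and has $f_1''\ge1$. For a large multiple of $f_1$, every step at least doubles the distance to the minimizer.

(iii) Suppose that a schedule succeeds on $f_1$, and draw $x_0$ uniformly from $[0,1]$. Choose a point $y$ that is neither the minimizer nor an atom of the law of any $x_t$. Almost surely, the closure of the trajectory misses $y$. So, with positive probability, the trajectory misses some fixed interval around $y$.

Modify $f_1$ smoothly inside this interval to create a deeper minimum, keeping (F3). These trajectories are unchanged, and they now converge to a nonglobal minimizer. ∎

## D. Proof of Theorem 3

### Lemma for the analysis

Call a pair consisting of a function and an oracle a *$C$-problem* if $f\in\mathcal F_C$ and (A1) holds with the constant $C$. Over a fixed number of steps with bounded learning rates, a bounded initial state remains bounded in probability, uniformly over $C$-problems. This follows by induction from Chebyshev's inequality.

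**Lemma 9.** *Suppose that $\inf_tv_t=0$. Given $C$, a time $t_0$, a nonempty word $w$, and $R,\varepsilon>0$, there are $t_1>t_0$ and positive $\eta_{t_0},\dots,\eta_{t_1-1}$ with the following property. For every $C$-problem and every state with $\|x_{t_0}\|,\|m_{t_0-1}\|\le R$, with probability at least $1-\varepsilon$:*

- *all of $x_{t_0},\dots,x_{t_1}$ are within $\varepsilon$ of the orbit of $x_{t_0}$ under $w$;*
- *$\|x_{t_1}-T_wx_{t_0}\|\le\varepsilon$.*

*Proof.* First let $w=(\eta)$. Since all $v_t$ are positive, we can choose $t\ge t_0$ with $v_t$ as small as we wish. Use a learning rate $\kappa>0$ at times $t_0,\dots,t-1$ and the rate $\eta\alpha_t$ at time $t$. Then $x_{t+1}=x_t-\eta\bar m_t$. By (1),
$$\bar m_t=\omega\bar m_{t_0-1}+\sum_{j=t_0}^t\omega_j\nabla f_{\mathcal S_j}(x_j),$$
where the deterministic nonnegative weights satisfy
$$\omega+\sum_j\omega_j=1,\qquad\omega^2v_{t_0-1}+\sum_j\frac{\omega_j^2}{b_j}=v_t.$$

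Thus $\omega=O(\sqrt{v_t})$. The weighted noise, stopped when $x_j$ leaves $B(0;R+1)$, is a martingale with variance $O(v_t)$. For fixed $t$, we have $\max_{t_0\le j\le t}\|x_j-x_{t_0}\|\to0$ in probability as $\kappa\downarrow0$, uniformly over $C$-problems. Choosing first $t$ and then $\kappa$ makes $\bar m_t-\nabla f(x_{t_0})$ arbitrarily small in probability. This proves the one-step case.

For $w=(\eta)w'$, the maps defined by the prefixes of $w'$ are uniformly Lipschitz on bounded sets. Choose the accuracy of the first step accordingly. Then bound the resulting state with high probability and apply induction to $w'$. ∎

### Proof of Theorem 3

*Sufficiency.* Assume that $\inf_tv_t=0$. By Fubini's theorem, it is enough to prove almost sure convergence when $(x_0,m_{-1})$ is standard Gaussian.

For fixed samples, one SHB step is the composition of the maps
$$(x,m)\mapsto(x,\beta_tm+\nabla f_{\mathcal S_t}(x)),\qquad(x,m)\mapsto(x-\eta_tm,m).$$
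This is a bijection that multiplies Lebesgue measure by $\beta_t^d$. Hence $(x_t,m_{t-1})$ has a density bounded by $\prod_{j<t}\beta_j^{-d}$, for every function and oracle.

Choose $\delta_n\downarrow0$ with $2\delta_n\le\min\{r_0(n),r_0(n+1)\}$. Suppose that stages $1,\dots,n-1$ have been constructed and end at time $t_0$. Choose $R$ so that $\|x_{t_0}\|,\|m_{t_0-1}\|<R$ with probability at least $1-2^{-n}$, for all $n$-problems.

Apply Lemma 8 with $C=n$, $\delta=\delta_n$, this $R$, and $W$ empty. By the density bound, we can make its exceptional measure so small that $T_Vx_{t_0}$ is within $\delta_n$ of a global minimizer with probability at least $1-2\cdot2^{-n}$. Let stage $n$ be the schedule that Lemma 9 provides for $V$, with $\varepsilon=\min\{2^{-n},\delta_n\}$.

Every problem is an $n$-problem for all large $n$. By the Borel–Cantelli lemma, almost surely all of these events occur for all large $n$. Stage $n$ then ends within $2\delta_n$ of a global minimizer. By Lemma 8(a), stage $n+1$ stays within $3\delta_n$ of the same minimizer. There are finitely many global minimizers, so $x_t$ converges to one of them.

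*Bounded effective learning rates fail.* Put $\gamma_t:=\eta_t/\alpha_t$, so that $x_{t+1}=x_t-\gamma_t\bar m_t$. We show that the schedule is not universal if $\alpha_t\ge\alpha>0$ and $\gamma_t\le\gamma$ for all $t$. This proves (ii), since $\alpha_t\ge1-\sup_j\beta_j$.

Use exact gradients and a small multiple $f$ of the tilted Rastrigin function from Appendix C, scaled so that $L:=\sup|f''|\le\alpha/(4\gamma)$. Let $e_t:=\bar m_t-f'(x_t)$. Equation (1), Young's inequality, and smoothness give
$$e_{t+1}^2\le(1-\alpha)e_t^2+\frac{L^2\gamma_t^2}{\alpha}\bar m_t^2,\qquad f(x_{t+1})\le f(x_t)-\frac{\gamma_t}2(1-L\gamma_t)\bar m_t^2+\frac{\gamma_t}2e_t^2.$$
Therefore $\Psi_t:=f(x_t)+\gamma e_t^2/(2\alpha)$ is nonincreasing.

Let $z$ be a nonglobal minimizer, with $f$ strictly convex on $[z-2r,z+2r]$. The conditions
$$|x_0-z|<r,\qquad|m_{-1}|<Lr,\qquad\Psi_0<\min\{f(z-r),f(z+r)\}$$
define a nonempty open set of initial states. If $x_0,\dots,x_t$ are within $r$ of $z$, then $|\bar m_t|\le Lr$, so $|x_{t+1}-z|<2r$. Since $f(x_{t+1})\le\Psi_0$, it follows that $|x_{t+1}-z|<r$. These trajectories never leave the nonglobal well.

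*Necessity.* Suppose that $v_t\ge v>0$ for all $t$ and that a universal schedule exists. Then $\alpha_t\ge v$, so $(\gamma_t)$ is unbounded by the preceding argument.

Take $f=f_1$ and $\mathsf G_\xi(x)=f'(x)+\xi$, with $\xi$ standard Gaussian. Fix an initial state from which $x_t$ converges almost surely to the minimizer. By (1), $\bar m_t$ is a weighted average of $m_{-1}$ and the $f'(x_j)$, plus a centered Gaussian variable $N_t$. The weights decay geometrically with age, so the average tends to $0$ almost surely. Moreover,
$$\operatorname{Var}N_t=v_t-\prod_{j=0}^t(1-\alpha_j)^2\ge v/2$$
for large $t$. Convergence forces $\gamma_t\bar m_t\to0$ almost surely. Along a subsequence with $\gamma_t\ge1$, we obtain $N_t\to0$ almost surely. This is impossible for Gaussian variables whose variances are bounded below. ∎
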